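\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Generic countability and stable accumulation of switchings in control-affine optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study smooth control-affine problems in $\R^n$ with a given initial state and a free terminal state, whose control set is the vertex set of an $r$-dimensional polytope. For generic data, the Palais--Smale-type condition of Coron, Deng and Zhang is necessary as well as sufficient for the existence of an optimal control. When it exists, this control has at most countably many switchings, and finitely many if $n=1$ (see Theorem~\ref{generic}). Countability cannot be improved in general. If $n\ge2$ and the polytope has a parallelogram as a face, as does any box with $r\ge2$, there is a $C^2$-open set of control-affine data, initial state and terminal cost included, for which optimal controls exist and all of them switch infinitely often (see Theorem~\ref{stable}). For $n\ge 2$ and an arbitrary polytope with $r\ge2$, we obtain an open set on which no optimal relaxed control is piecewise continuous. Infinitely many switchings also occur on an open set of point-to-point minimum time problems in $\R^3$ with controls in a square (see Theorem~\ref{mintime}).
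\end{abstract}

\begin{keyword}
Optimal control \sep Palais--Smale-type condition \sep Fuller phenomenon \sep Generic regularity
\MSC[2020] 49J15 \sep 49J30 \sep 49K15 \sep 49N60
\end{keyword}
\end{frontmatter}

\section{Introduction}

For a control problem with finitely many control values, one would like to know that an optimal control exists and that it switches finitely many times. Neither is true in general. The lack of convexity can destroy existence. Fuller \cite{Fuller} found an optimal control with infinitely many switchings, and Sussmann \cite{Sus} showed that optimal controls of smooth systems need have no regularity beyond measurability. One is therefore led to ask what happens for typical data.

Coron, Deng and Zhang \cite{CDZ} recently introduced a Palais--Smale-type ((PS)-type) condition for control problems, and proved that it yields an optimal control without any convexity. In their main example the switching functions are strictly monotone, so the optimal control is piecewise constant. They also showed, by a degenerate example, that their condition is not necessary. We ask how much of this picture is typical. Is the (PS)-type condition necessary for generic data? When it holds, is the optimal control generically piecewise constant?

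Let $T>0$, and let $U$ be the vertex set of a convex polytope $\Pi\subset\R^r$ with nonempty interior. Our problem is the following.
\begin{description}
\item[$(P)$] Among measurable $u:[0,T]\to U$, minimize
\[
J(u)=\int_0^Tf^0(t,x(t),u(t))\,dt+h(x(T)),
\]
where $\dot x=f(t,x,u)$, $x(0)=x_0\in\R^n$, and $f$, $f^0$ are affine in $u$.
\end{description}
Every problem with $m\ge2$ control values has this form, with $\Pi$ a simplex of dimension $m-1$. The box $\Pi=[-1,1]^r$ gives the usual bang-bang problem with $r$ inputs.

Generic regularity of optimal controls is an old subject; see \cite{Agr}. The results closest to ours are these.
\begin{itemize}
\item[1)] Time-optimal controls of generic planar single-input systems consist of finitely many arcs \cite{BP}. For generic single-input systems in any dimension, Boarotto and Sigalotti \cite{BS} proved that they are smooth outside a countable set. This was extended in \cite{BCS} to controls in an even-dimensional ball.
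\item[2)] Kupka \cite{Kupka} and Zelikin and Borisov \cite{ZB} showed that an open set of single-input systems of large dimension possesses extremals with infinitely many switchings. Triangular control sets are studied in \cite{ZLH}. These stability theorems do not say that such an extremal solves a problem with prescribed boundary data.
\item[3)] Optimality is proved in \cite{ZB} for perturbations of Fuller's problem that are of higher order with respect to its scaling. Such perturbations do not form an open set.
\end{itemize}
This leaves open the possibility that, in any individual problem, infinite switching disappears after a small change of the data. To our knowledge, no example to the contrary was known in the absence of state constraints.

We answer the first question positively, and we prove, for every polytope, that generic optimal controls have at most countably many switchings. For a box with $r\ge2$ we answer the second question completely: the answer is yes if $n=1$, and no if $n\ge2$.

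The negative answer is the main result, and its mechanism differs from Fuller's. Take $\dot\xi=u\in\{-1,1\}^2$ with the running cost
\begin{equation}\label{intro}
\tfrac12|\xi|^2-\tfrac12b(t)(\xi_1u_2-\xi_2u_1).
\end{equation}
The first term pulls $\xi$ to the origin, while the second rewards enclosed area. If $b$ varies slowly, the best compromise is a loop whose size and period are proportional to $|b(t)|$. Near a simple zero of $b$ the number of loops is then infinite, like $\int dt/|b(t)|$, and a simple zero cannot be perturbed away. We show that this reasoning survives all small control-affine perturbations, with a Poisson bracket in the role of $b$.

Section~\ref{main} states the results. Section~\ref{examples} constructs the open sets. Section~\ref{proofs} proves the two planar estimates used there, and then the generic theorem.

\section{Main results}\label{main}

\subsection{Data, extremals and switchings}

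We work under the following assumption.
\begin{description}
\item[(A)] The maps $f$ and $f^0$ are affine in $u\in\R^r$. Their coefficients, defined on $\R\times\R^n$, and the function $h$ are smooth and bounded together with each of their derivatives.
\end{description}
Such data $(f,f^0,h,x_0)$ form a Fr\'echet space $\mathcal D$. A property is \emph{generic} if it holds on a residual subset of $\mathcal D$. The $C^2$ norm on $\mathcal D$ is the sum of $|x_0|$ and the $C^2$ norms of $h$ and of the coefficients.

A \emph{relaxed control} is a measurable map $u:[0,T]\to\Pi$. It is \emph{ordinary} if $u(t)\in U$ a.e., and ``optimal control'' means an ordinary one. The relaxed controls form a weak$^*$ compact set, on which $J$ is continuous and in which the ordinary controls are dense. Hence optimal relaxed controls exist, and their cost is $\inf(P)$. Set $H(t,x,p,u)=p\cdot f(t,x,u)-f^0(t,x,u)$. With each relaxed control we associate its state $x$ and its adjoint state $p$, given by
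\[
\dot p=-\nabla_xH(t,x,p,u),\qquad p(T)=-\nabla h(x(T)).
\]
We write $z(t)=(t,x(t),p(t))$. The control is an \emph{extremal} if $u(t)$ maximizes $H(z(t),\cdot)$ over $\Pi$ for a.e.\ $t$. Optimal relaxed controls are extremals.

\begin{definition}[{\cite[Definition 2.1]{CDZ}}]
The (PS)-type condition holds at the level $C$ if every sequence of ordinary controls with
\[
J(u_k)\to C,\qquad\int_0^T\Big(\max_{v\in U}H(z_k(t),v)-H(z_k(t),u_k(t))\Big)dt\to0
\]
has a subsequence that converges for the metric $d(u,u')=|\{t\mid u(t)\ne u'(t)\}|$.
\end{definition}

By \cite[Theorem 2.1]{CDZ}, this condition at the level $\inf(P)$ implies that an optimal control exists.

\begin{remark}\label{psrem}
If all optimal relaxed controls are ordinary, then the (PS)-type condition holds at $\inf(P)$; compare \cite{DW}. Indeed, a minimizing sequence has a subsequence converging weakly$^*$ to an ordinary control $\bar u$. For $v\in U$, choose an affine function $\ell_v$ with $\ell_v(v)=0$ and $\ell_v\ge1$ on $U\setminus\{v\}$. Then $d(u_k,\bar u)\le\int_0^T\ell_{\bar u(t)}(u_k(t))\,dt\to0$.
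\end{remark}

\begin{definition}
A point of $(0,T)$ is a \emph{switching time} of an ordinary control if the control is not a.e.\ constant in any neighbourhood of it. It is a \emph{Fuller time} of a relaxed control if the control has no essential limit there, either from the left or from the right.
\end{definition}

For an ordinary control, a Fuller time is a point at which switching times accumulate from both sides.

\subsection{Statements}

\begin{theorem}\label{generic}
Let $n,r\ge1$. For generic data in $\mathcal D$, the optimal relaxed control is unique, and the following are equivalent:
\begin{itemize}
\item[(a)] $(P)$ has an optimal control;
\item[(b)] the (PS)-type condition holds at $\inf(P)$;
\item[(c)] along the optimal relaxed control, $H(z(t),\cdot)$ has a unique maximizer for all $t$ outside a countable closed set.
\end{itemize}
When they hold, the optimal control has at most countably many switching times. If moreover $n=1$, it has finitely many.
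\end{theorem}

\begin{theorem}\label{stable}
Let $n\ge2$, $r\ge2$ and $N\ge1$. There is a nonempty set $\mathcal O\subset\mathcal D$, open for the $C^2$ norm, on which the following holds.
\begin{itemize}
\item[(i)] Every ordinary extremal and every optimal relaxed control has at least $N$ Fuller times.
\end{itemize}
If some two-dimensional face of $\Pi$ is a parallelogram, then $\mathcal O$ can be chosen so that, in addition:
\begin{itemize}
\item[(ii)] Every optimal relaxed control is ordinary. Thus $(P)$ has an optimal control and satisfies the (PS)-type condition at $\inf(P)$.
\item[(iii)] The switching times of an optimal control accumulate exactly on a set $Z$ of $N$ points. Consecutive switching times $s<s'$ satisfy
\[
c_1\dist(s,Z)\le s'-s\le c_2\dist(s,Z),
\]
where $c_1,c_2>0$ depend only on $\mathcal O$.
\end{itemize}
\end{theorem}

\begin{remark}
If $n\ge2$ and $\Pi$ has no parallelogram face, we do not decide whether generic optimal controls, when they exist, have finitely many switchings. This includes single-input problems and simplices. In particular, we do not claim that (ii) survives perturbations that are not affine in $u$. Statement (i), applied to a simplex, does allow arbitrary perturbations of a problem with $m\ge3$ control values.
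\end{remark}

\begin{theorem}\label{mintime}
There are three polynomial vector fields on $\R^3$ and two points with the following property. Let $g_0,g_1,g_2$ be smooth and sufficiently close to these fields in the $C^2$ norm, and let $q_-,q_+$ be sufficiently close to these points. Then the system
\[
\dot q=g_0(q)+u_1g_1(q)+u_2g_2(q),\qquad u\in[-1,1]^2,
\]
can be steered from $q_-$ to $q_+$ in minimum time. Every time-optimal control takes its values in $\{-1,1\}^2$ and has exactly one Fuller time. The state at that time depends on the fields, but not on $q_\pm$.
\end{theorem}

The last two theorems rest on estimates for a planar system, which will be satisfied by the pair of switching functions. Write $(v_1,v_2)^\perp=(-v_2,v_1)$ and $|v|_1=|v_1|+|v_2|$. Let $F\subset\R^2$ be compact and convex, with $0$ in its interior, and let $\eta\in(0,1)$. Consider Lipschitz maps $\varphi,y:[0,T]\to\R^2$ and $b:[0,T]\to\R$, and a measurable map $u:[0,T]\to F$. For a compact interval $I\subset[0,T]$ and a Lipschitz map $v:I\to\R^2$, put
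\[
Q_I(v)=\int_I\Big(y+\tfrac12v+b\,\big(u+\tfrac12\dot v\big)^\perp\Big)\cdot v\,dt,\qquad b_I=\max_I|b|.
\]
The first hypothesis below expresses the maximum principle, and the second expresses optimality.
\begin{description}
\item[(H1)] Almost everywhere,
\begin{gather*}
\dot\varphi=y+bu^\perp,\qquad\varphi\cdot u=\max_{w\in F}\varphi\cdot w,\\
|\dot y-u|\le\eta,\qquad|\dot b|\le\eta,\qquad|b|\le\eta T.
\end{gather*}
Moreover, $\varphi(0)\cdot y(0)\ge-|b(0)|^3$ and $\varphi(T)\cdot y(T)\le|b(T)|^3$.
\item[(H2)] We have $|y|\le\eta|b|$ at $t=0$ and $t=T$. If $|I|\le b_I/\eta$, if $v$ vanishes at both ends of $I$, and if $u+\dot v\in(1-\eta)F$ a.e.\ on $I$, then
\[
Q_I(v)\ge-\eta|I|^2(|I|+b_I).
\]
\end{description}

\begin{lemma}\label{confine}
There are $K,\eta_0>0$, depending only on $F$, such that (H1) with $\eta\le\eta_0$ implies
\[
|y|\le K|b|,\qquad|\varphi|\le Kb^2\qquad\text{on }[0,T].
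\]
If also $u\in\partial F$ a.e., then every zero of $b$ in $(0,T)$ is a Fuller time of $u$.
\end{lemma}

\begin{proposition}\label{square}
Let $F=[-1,1]^2$. There is an absolute constant $\eta_1>0$ such that (H1) and (H2) with $\eta\le\eta_1$ imply the following. On $\{b\ne0\}$, the control $u$ takes its values in $\{-1,1\}^2$ and has locally finitely many switchings. Each switching replaces $u$ by $(\operatorname{sgn}b)\,u^\perp$. Consecutive switching times $s<s'$ in a component of $\{b\neq0\}$ satisfy
\begin{equation}\label{gaps}
\tfrac1{16}|b(s)|\le s'-s\le|b(s)|.
\end{equation}
\end{proposition}

We end with some notation. Suppose that the control is confined to an affine subspace with affine coordinates $u_1,\dots,u_k$. There we write $f=f_0+\sum u_if_i$ and $H=H_0+\sum u_iH_i$. Define vector fields on the space of $z=(t,x,p)$ by
\[
D_i=\nabla_pH_i\cdot\nabla_x-\nabla_xH_i\cdot\nabla_p\quad(i\ge1),\qquad D_0=\partial_t+\nabla_pH_0\cdot\nabla_x-\nabla_xH_0\cdot\nabla_p.
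\]
Then $z(\cdot)$ is an integral curve of $D_0+\sum u_i(t)D_i$, and $D_iH_j=-D_jH_i$ for $i,j\ge1$. When $k=2$, the functions
\begin{equation}\label{brackets}
\varphi=(H_1,H_2),\qquad y=(D_0H_1,D_0H_2),\qquad b=D_1H_2
\end{equation}
therefore satisfy $\dot\varphi=y+bu^\perp$ along $z(\cdot)$, for every control.

\section{Examples}\label{examples}

\subsection{An open set of problems with Fuller times}

Let $n,r\ge2$, and let $F$ be a two-dimensional face of $\Pi$, a parallelogram if there is one. Choose affine coordinates in which $F\subset\R^2\times\{0\}$ contains $0$ in its relative interior, with $F=[-1,1]^2$ in the case of a parallelogram. Let $\ell$ be a linear function that vanishes on $F$ and is positive on $\Pi\setminus F$. Write $\xi=(x_1,x_2)$ and $\hat u=(u_1,u_2)$.

\begin{example}\label{exmain}
Let $\beta$ be a smooth function with exactly $N$ zeros in $[0,T]$, all simple and interior. Take $x_0=0$ and
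\begin{equation}\label{model}
f=(\hat u,0),\qquad f^0=\tfrac12|\xi|^2-\tfrac\eps2\beta(t)\,\xi^\perp\cdot\hat u+R\,\ell(u),\qquad h=\tfrac12|\xi|^2,
\end{equation}
cut off outside a large ball so that (A) holds. If $R$ is large and $\eps>0$ is small, then the set $\mathcal O$ of all data at $C^2$ distance less than $\eps^4$ from \eqref{model} has the properties listed in Theorem~\ref{stable}.
\end{example}

\begin{proof}
All constants below are independent of $\eps$, of the data in $\mathcal O$ and of the controls. We put $\eta=\eps^{1/3}$.

{\it Step 1.} All curves $z(\cdot)$ stay in a compact convex set independent of $R$ and $\eps$, over which the cut-off plays no role. Fix $R$ so large that, on this set, every maximizer of $H$ lies in $F$. All extremals then take their values in $F$, and from now on we consider only such controls.

For the data \eqref{model}, the functions \eqref{brackets} are
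\begin{equation}\label{explicit}
\varphi=(p_1,p_2)+\tfrac\eps2\beta\,\xi^\perp,\qquad y=\xi+\tfrac\eps2\dot\beta\,\xi^\perp,\qquad b=\eps\beta.
\end{equation}
These functions involve at most one derivative of the data. For data in $\mathcal O$, the formulas \eqref{explicit} thus hold up to errors that are $O(\eps^4)$ in $C^1$, as functions of $z$. In particular, along any control, $b$ has exactly $N$ zeros, all interior. If $Z$ is their set, then $|b(t)|$ is comparable to $\eps\dist(t,Z)$.

{\it Step 2.} Every extremal satisfies (H1). Indeed, $\dot\xi=u+O(\eps^4)$, so $\dot y-u$, $\dot b$ and $b$ are $O(\eps)$. At $t=0$ we have $y=O(\eps^4)$. At $t=T$ we have $(p_1,p_2)=-\xi+O(\eps^4)$, and hence
\[
\varphi\cdot y=-\big(1-\tfrac{\eps^2}4\beta\dot\beta\big)|\xi|^2+O(\eps^4)\le C\eps^4.
\]
Since $|b|\ge c\eps$ at both ends, the boundary inequalities in (H1) follow. Lemma~\ref{confine} now proves (i) for ordinary extremals. It also gives $\varphi(T)=O(\eps^2)$. Hence $\xi(T)$ and $y(T)$ are $O(\eps^2)$, and the first part of (H2) holds.

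{\it Step 3.} Let $u$ be an optimal relaxed control. Let $v$ be Lipschitz and vanish outside the interior of an interval $I$, with $u+\dot v\in F$. Put $u^s=u+s\dot v$ for $s\in[0,1]$, and mark the associated quantities with the superscript $s$. The adjoint formula for the derivative of $J$ and an integration by parts give
\[
\frac d{ds}J(u^s)=-\int_I\varphi^s\cdot\dot v\,dt=\int_I\big(y^s+b^s(u^s)^\perp\big)\cdot v\,dt.
\]
By Gronwall's inequality, $z^s-z=O(|I|)$ uniformly on $[0,T]$. The equation for $\xi$ then gives $\xi^s-\xi=sv+O(\eps^4|I|)$. As functions of $z$, both $y-\xi$ and $b$ are $O(\eps)$ in $C^1$. Therefore
\[
y^s=y+sv+O(\eps|I|),\qquad b^s=b+O(\eps|I|).
\]
Since $|v|\le C|I|$, integration in $s$ yields
\begin{equation}\label{compare}
0\le J(u+\dot v)-J(u)\le Q_I(v)+C\eps|I|^3.
\end{equation}
This completes the verification of (H2).

{\it Step 4.} We claim that $u\in\partial F$ a.e.; this is Goh's condition \cite{Goh}. On the set where $u$ is interior to $F$ we have $\varphi=0$, and hence $y+bu^\perp=0$ a.e. Suppose that this set has positive measure. Choose in it a Lebesgue point $t_0<T$ of $u$ at which $y+bu^\perp=0$ and $b\ne0$. Let $\gamma:[0,1]\to\R^2$ parametrize a circle, with $\gamma(0)=\gamma(1)=0$, so small that $u(t_0)+\dot\gamma$ is interior to $F$. Let $\bar u$ be the mean of $u$ on $I=[t_0,t_0+\rho]$, and put
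\[
v(t)=\rho\,\gamma\Big(\frac{t-t_0}\rho\Big)+\int_{t_0}^t(\bar u-u)\,d\tau,\qquad t\in I.
\]
For small $\rho$ we have $u+\dot v\in F$, and
\[
Q_I(v)=\tfrac12b(t_0)\rho^2\int_0^1\dot\gamma^\perp\cdot\gamma\,d\tau+o(\rho^2).
\]
For one of the two orientations of the circle, this contradicts \eqref{compare}.

The claim and Lemma~\ref{confine} complete the proof of (i). If $F$ is the square, (ii) and (iii) follow from (i), Proposition~\ref{square}, Step 1 and Remark~\ref{psrem}.
\end{proof}

\begin{remark}
For $r=2$, the proof of (i) for optimal relaxed controls does not use that $F$ is a polygon. It applies to every compact convex set with nonempty interior, such as a disc.
\end{remark}

\subsection{Countability fails for exceptional data}

\begin{example}
Let $\Pi=[-1,1]^2$ and let $Z\subset(0,T)$ be compact. In \eqref{model}, let $\beta$ be smooth with zero set $Z$, and let $\eps$ be small. If $|Z|=0$, optimal controls exist, and the set of Fuller times of each of them is $Z$. If $|Z|>0$, there is no optimal control.
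\end{example}

\begin{proof}
Here $b=\eps\beta$. Steps 2 and 3 above used only $\beta(0)\beta(T)\ne0$, so every optimal relaxed control satisfies (H1) and (H2). If $|Z|=0$, apply Proposition~\ref{square} and then Lemma~\ref{confine}. In any case, Lemma~\ref{confine} gives $y=0$ on $Z$. Thus $\xi=0$ on $Z$, and $u=0\notin U$ a.e.\ on $Z$.
\end{proof}

\subsection{Minimum time in dimension three}

\begin{example}\label{extime}
Write $q=(\xi,x_3)\in\R^3$, and consider
\[
\big(1-\tfrac12|\xi|^2\big)\partial_3,\qquad\partial_1-\tfrac\eps2x_2x_3\,\partial_3,\qquad\partial_2+\tfrac\eps2x_1x_3\,\partial_3.
\]
For small $\eps>0$, the conclusions of Theorem~\ref{mintime} hold whenever $g_0,g_1,g_2$ are within $\eps^4$ of these fields in $C^2$, and $q_\pm$ are within $\eps^4$ of $(0,0,\pm1)$.
\end{example}

\begin{proof}
{\it Step 1.} Near the segment $S=\{0\}\times[-1,1]$, the fields $g_0,g_1,g_2$ form a frame close to $(\partial_3,\partial_1,\partial_2)$. Let $\alpha,\alpha_1,\alpha_2$ be the dual coframe. A curve near $S$ along which $\alpha(\dot q)>0$ and $|\alpha_i(\dot q)|\le\alpha(\dot q)$ can be reparametrized as a trajectory, of duration $\int\alpha$. The straight segment from $q_-$ to $q_+$ is such a curve. By Filippov's theorem \cite{AS}, time-optimal trajectories exist. Their duration $T$ is at most $2+o(1)$ as $\eps\to0$, so they stay in a fixed ball.

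By the maximum principle \cite{AS}, each of them has an adjoint covector $\lambda$ with $|\lambda(0)|=1$, along which the maximized Hamiltonian is a nonnegative constant. For $\eps=0$, the only trajectory joining the ends of $S$ in time at most $2$ is $S$ itself, with $u=0$. Its only such covector is $(0,0,1)$. By compactness, all optimal trajectories and their covectors converge uniformly to these as $\eps\to0$. Rescale $\lambda$ so that the Hamiltonian equals $1$. There is then $\omega=\omega(\eps)\ge\eps$, tending to $0$, such that
\[
\dist(q(t),S)+|\lambda(t)-(0,0,1)|\le\omega.
\]
We put $\eta=\omega^{1/3}$.

{\it Step 2.} Set $\varphi_i=\lambda(g_i)$, $y_i=\lambda([g_0,g_i])$ and $b=\lambda([g_1,g_2])$, so that $\dot\varphi=y+bu^\perp$. Up to errors that are $O(\eps^4)$ in $C^1$ as functions of $(q,\lambda)$,
\[
y=\lambda_3\Big(\xi+\tfrac\eps2\big(1-\tfrac12|\xi|^2\big)\xi^\perp\Big),\qquad b=\eps\lambda_3x_3.
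\]
Since $\dot\lambda_3=O(\eps)$, we get $\dot y=u+O(\omega)$ and $\dot b=\eps(1+O(\omega))$. At the two ends, $y=O(\eps^4)$ and $b=\mp\eps(1+O(\omega))$. Hence (H1) and the first part of (H2) hold, and $b$ has exactly one zero.

{\it Step 3.} Define functions of $q$ by $\tilde y_i=\alpha([g_0,g_i])$ and $\tilde b=\alpha([g_1,g_2])$. Up to sign, these are the components of $d\alpha$ in the frame. For $v,w\in\R^2$,
\[
d\alpha(v_1g_1+v_2g_2,\;g_0+w_1g_1+w_2g_2)=(\tilde y+\tilde b\,w^\perp)\cdot v.
\]
We have $\lambda=(1-|\varphi|_1)\alpha+\varphi_1\alpha_1+\varphi_2\alpha_2$. By Lemma~\ref{confine}, it follows that $\tilde y=y+O(b^2)$ and $\tilde b=b+O(b^2)$ along the trajectory.

Let $I$ and $v$ be as in (H2). Then $|I|\le2\eps/\eta\le2\eta^2$. Put $q^s=q+s(v,0)$ on $I$. In the frame at $q^s$, the components of $\partial_tq^s$ are $(1,u+s\dot v)+O(\eta^2)$, and those of $\partial_sq^s$ are $(0,v)+O(\eta^2|I|)$. Since $u+\dot v\in(1-\eta)F$, the curve $q^1$ is a reparametrized trajectory. Moreover,
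\[
\tilde y(q^s)=y+sv+O\big(\eta^2(|I|+b_I)\big),\qquad\tilde b(q^s)=b+O\big(\eta^2(|I|+b_I)\big).
\]
Optimality and Stokes' formula give
\[
0\le\int_{q^1}\alpha-\int_{q^0}\alpha=\int_0^1\!\!\int_Id\alpha(\partial_sq^s,\partial_tq^s)\,dt\,ds=Q_I(v)+O\big(\eta^2|I|^2(|I|+b_I)\big).
\]
Thus (H2) holds. Proposition~\ref{square} and Lemma~\ref{confine} show that $u$ takes its values in $\{-1,1\}^2$, and that the zero of $b$ is its only Fuller time. At that time $\tilde y=0$ and $\tilde b=0$. On a small convex neighbourhood of $S$, the map $(\tilde y,\tilde b/\eps)$ is $C^1$ close to the identity, and hence injective. The state at the Fuller time is its only zero there.
\end{proof}

\begin{remark}
For two inputs in a disc in dimension three, Agrachev and Biolo \cite{AB} exclude chattering under a nondegeneracy condition on the first Lie brackets. In our notation, it rules out $|y|=|b|$ at a zero of $\varphi$. Example~\ref{extime} concerns an isolated point where $\varphi$, $y$ and $b$ all vanish. Such a point cannot always be avoided by moving the endpoints: here all optimal trajectories for an open set of endpoints pass through it.
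\end{remark}

\section{Proofs of Lemma \ref{confine}, Proposition \ref{square} and Theorem \ref{generic}}\label{proofs}

\begin{proof}[Proof of Lemma \ref{confine}]
Let $F$ contain the ball of radius $a$ about $0$ and be contained in that of radius $a'$. Put
\[
\Psi=\varphi\cdot y,\qquad\mathcal N=|y|^2+|\varphi|,
\]
so that $|\Psi|\le\mathcal N^{3/2}$. If $\eta\le a/2$, then (H1) gives
\begin{equation}\label{virial}
\dot\Psi\ge|y|^2-a'|b||y|+(a-\eta)|\varphi|\ge c\,\mathcal N-C_1b^2,
\end{equation}
where $c=\frac12\min\{1,a\}$ and $C_1=\frac12a'^2$. Choose $K_1\ge1$ with $cK_1^{2/3}\ge2C_1$, and assume that $3K_1\eta\le C_1$. Almost everywhere on the set $\{|\Psi|\ge K_1|b|^3\}$ we then have
\[
\dot\Psi\ge C_1b^2\ge K_1\Big|\frac d{dt}|b|^3\Big|.
\]
So $\Psi-K_1|b|^3$ is nondecreasing wherever it is positive. It is not positive at $T$, and hence it is never positive. Likewise, $\Psi+K_1|b|^3$ is nondecreasing wherever it is negative, and it is not negative at $0$. Therefore
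\[
|\Psi|\le K_1|b|^3\qquad\text{on }[0,T].
\]

Fix $t$, and take $\rho\in(0,T]$ with $\rho\ge|b(t)|$. On an interval $I\subset[0,T]$ of length $\rho$ containing $t$, we have $|b|\le2\rho$. Integrating \eqref{virial} gives $\int_I\mathcal N\le C\rho^3$, so $\mathcal N\le C\rho^2$ at some point of $I$. Since $|\dot y|\le a'+1$, we get $|y|\le C\rho$ on $I$. Then $|\dot\varphi|\le C\rho$, and so $|\varphi|\le C\rho^2$ on $I$. Letting $\rho$ decrease to $|b(t)|$ proves the two bounds, with $K$ depending only on $a$ and $a'$.

Finally, assume that $(K+1)\eta<a$, and let $b(t_*)=0$. Then $y(t_*)=0$, and
\[
\Big|\int_{t_*}^tu\,d\tau\Big|\le|y(t)|+\eta|t-t_*|\le(K+1)\eta|t-t_*|.
\]
A one-sided essential limit of $u$ at $t_*$ would thus have norm less than $a$. This is impossible if $u\in\partial F$ a.e.
\end{proof}

\begin{proof}[Proof of Proposition \ref{square}]
The main point is that, for small $\eta$,
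\begin{equation}\label{key}
|y|_1\le\tfrac45|b|,\qquad|\varphi|_1\ge\tfrac18b^2\qquad\text{on }\{b\ne0\}.
\end{equation}
We prove this by a blow-up, which leads to the cost \eqref{intro} with $b=1$.

{\it Step 1.} Suppose that \eqref{key} fails at times $t_k$, for a sequence of quadruples $(\varphi_k,y_k,b_k,u_k)$ with $\eta_k\to0$. Exchanging the two coordinates changes the sign of $b$, so we may assume that $\rho_k:=b_k(t_k)>0$. Put
\[
Y_k(s)=\rho_k^{-1}y_k(t_k+\rho_ks),\qquad\Phi_k(s)=\rho_k^{-2}\varphi_k(t_k+\rho_ks).
\]
These maps are defined on intervals that contain $0$ and have length at least $1/\eta_k$. Also, $\rho_k^{-1}b_k(t_k+\rho_ks)\to1$ locally uniformly. By Lemma~\ref{confine}, a subsequence of $(Y_k,\Phi_k)$ converges locally uniformly to a pair $(Y,\Phi)$, defined on an unbounded closed interval $\Lambda\ni0$. The rescaled controls converge weakly$^*$ to $\dot Y$. We obtain
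\begin{equation}\label{limit}
|Y|,|\Phi|\le K,\qquad\dot Y\in F,\qquad\dot\Phi=Y+\dot Y^\perp,\qquad\Phi\cdot\dot Y=|\Phi|_1.
\end{equation}
If $\Lambda$ has a finite end, then $Y$ vanishes there, by (H2).

Let $[\sigma,\sigma']$ lie in the interior of $\Lambda$ and have length greater than $2K$. We claim that $Y$ minimizes
\[
\mathcal A(Y)=\int_\sigma^{\sigma'}\big(\tfrac12|Y|^2-\tfrac12Y^\perp\cdot\dot Y\big)ds
\]
among the curves $\widetilde Y$ with the same endpoints and with velocity in $F$. The chord has its velocity in the interior of $F$. By taking convex combinations with it, we may assume that the velocity of $\widetilde Y$ lies in $\theta F$ for some $\theta<1$. Let $v_k$ be $\widetilde Y-Y_k$, corrected by an affine map tending to $0$ so as to vanish at $\sigma$ and $\sigma'$. For large $k$, (H2) applies to $\rho_kv_k((t-t_k)/\rho_k)$. Divide the inequality by $\rho_k^3$ and pass to the limit. With $v=\widetilde Y-Y$, we find
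\[
0\le\int_\sigma^{\sigma'}\Big(Y+\tfrac12v+\big(\dot Y+\tfrac12\dot v\big)^\perp\Big)\cdot v\,ds=\mathcal A(\widetilde Y)-\mathcal A(Y),
\]
where the equality follows by an integration by parts.

{\it Step 2.} We solve the limit problem by a calibration. The function
\[
W(Y)=\tfrac16Y_1Y_2\big(|Y_1|-|Y_2|\big)
\]
is $C^1$ and invariant under $Y\mapsto Y^\perp$. Set
\[
\Delta(Y,w)=\tfrac12|Y|^2+\tfrac3{16}-\big(\tfrac12Y^\perp+\nabla W(Y)\big)\cdot w.
\]
The difference between $\int\Delta(Y,\dot Y)$ and $\mathcal A(Y)$ depends only on the endpoints and the duration. In the first quadrant, with $\mu=Y_1+Y_2$ and $\nu=|Y_1-Y_2|\le\mu$, we compute
\begin{align*}
\Delta(Y,(-1,1))&=\tfrac13\big(\mu-\tfrac34\big)^2,\\
\Delta(Y,(1,-1))&=\tfrac23\big(Y_1^2-Y_1Y_2+Y_2^2\big)+\tfrac12\mu+\tfrac3{16},\\
\min_\pm\Delta(Y,\pm(1,1))&=\tfrac13\big(\nu-\tfrac34\big)^2+\tfrac1{12}(\mu-\nu)(3\mu+\nu).
\end{align*}
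The other quadrants follow by rotation. As $\Delta$ is affine in $w$, it is nonnegative on $\R^2\times F$. It can vanish only when $Y$ lies on the square
\[
\Gamma=\big\{|Y|_1=\tfrac34\big\}.
\]
Let $\gamma$ be the counterclockwise motion along $\Gamma$ with velocity in $\{-1,1\}^2$. Its period is $3$. Away from the corners of $\Gamma$, the function $\Delta$ vanishes only for the velocity of $\gamma$. Also, $\Delta(Y,0)>0$. Hence a curve with velocity in $F$ along which $\Delta=0$ a.e.\ is a time shift of $\gamma$.

For large $L$, any two points of $\Gamma$ can be joined in time exactly $L$ with $\int\Delta\le C/L$. To see this, move radially from $\Gamma$ to $\kappa\Gamma$ in time $3/L$, where $1\le\kappa\le1+4/L$. Follow a shift of $\kappa\gamma(\cdot/\kappa)$, along which $\Delta=\frac3{16}(\kappa-1)^2$, and return radially in time $3/L$. As $\kappa$ runs over its range, the final phase changes by more than one period. So every point of $\Gamma$ can be reached.

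Add to this curve the shortest segments joining $Y(\sigma)$ and $Y(\sigma')$ to $\Gamma$, traversed at unit speed. By Step 1, on all sufficiently long intervals,
\begin{equation}\label{defect}
\int_\sigma^{\sigma'}\Delta(Y,\dot Y)\,ds\le C\Big(\dist(Y(\sigma),\Gamma)+\dist(Y(\sigma'),\Gamma)+\frac1{\sigma'-\sigma}\Big).
\end{equation}

{\it Step 3.} By \eqref{defect}, $\int_\Lambda\Delta<\infty$. So $Y$ approaches $\Gamma$ along a sequence of times tending to each infinite end of $\Lambda$. If $\Lambda=\R$, then \eqref{defect} gives $\Delta=0$, and $Y$ stays on $\Gamma$. If $\Lambda$ is a half-line, then $Y=0$ at its finite end. If $Y$ meets $\Gamma$ at some time, \eqref{defect} shows that it stays on $\Gamma$ between that time and the infinite end. In both cases,
\[
|Y|_1\le\tfrac34\qquad\text{on }\Lambda.
\]

By \eqref{limit}, $\frac d{ds}|\Phi|_1=\dot Y\cdot\dot\Phi=\dot Y\cdot Y$ a.e. Hence $|\Phi|_1-\frac12|Y|^2$ is constant. To compute it, take a limit of translates of $(Y,\Phi)$ towards an infinite end. This limit satisfies \eqref{limit} with the same constant, and its first component is a shift of $\gamma$. On the side of $\Gamma$ from $(0,-\frac34)$ to $(\frac34,0)$, the velocity is $(1,1)$. Its second component changes sign at the start, and its first component at the end. So $\Phi_2=0$ at the start and $\Phi_1=0$ at the end. As $\dot\Phi_2=Y_2+1$, the final value of $\Phi_2$ is $\frac34-\frac9{32}=\frac{15}{32}$. The constant therefore equals $\frac{15}{32}-\frac9{32}=\frac3{16}$.

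Thus $|Y(0)|_1\le\frac34<\frac45$ and $|\Phi(0)|_1\ge\frac3{16}>\frac18$. This contradicts the choice of $t_k$, and proves \eqref{key}.

{\it Step 4.} Suppose that $b(t)\ne0$ and $\varphi_1(t)=0$. By \eqref{key}, $\varphi_2(t)\ne0$, so $u_2=\pm1$ is constant near $t$. There $\dot\varphi_1=y_1-bu_2$ is bounded away from zero and has the sign of $-bu_2$. The zeros of $\varphi_2$ are treated in the same way. Hence the zeros of $\varphi_1$ and $\varphi_2$ in $\{b\ne0\}$ are isolated, and each switching replaces $u$ by $(\operatorname{sgn}b)\,u^\perp$.

Assume that $\eta\le\frac1{10}$, and let $s<s'$ be consecutive switching times. Since $u$ is a fixed vertex between them,
\[
(2-2\eta)(s'-s)\le|y(s')-y(s)|_1\le\tfrac45\big(2|b(s)|+\eta(s'-s)\big).
\]
This gives $s'-s\le|b(s)|$. It follows that $|\dot\varphi_i|\le\frac95(1+\eta)|b(s)|\le2|b(s)|$ on $[s,s']$. The component of $\varphi$ that vanishes at $s'$ has modulus at least $b(s)^2/8$ at $s$. Hence $s'-s\ge|b(s)|/16$, which proves \eqref{gaps}.
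\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Step 1 is a standard convexity argument, as in \cite{Mane}. The dimension count in Step 2 is in the spirit of \cite{CJT}. The second variation in Step 3 is that of Agrachev and Gamkrelidze \cite{AG}.

{\it Step 1.} Fix a polynomial map $g:\R\to\R^r$, and put $G(u)=\int_0^Tg\cdot u\,dt$. Consider the data for which the values of $G$ at two optimal relaxed controls differ by at least $1/j$. By weak$^*$ compactness, they form a closed set. This set has empty interior. Indeed, the concave function $s\mapsto\min(J+sG)$ is differentiable for a.e.\ $s$, and for such $s$ the function $G$ is constant on the minimizers of $J+sG$. Letting $j$ range over the positive integers and $g$ over polynomials with rational coefficients, we obtain generic uniqueness.

{\it Step 2.} Let $v_0,\dots,v_k\in U$ be affinely independent, with $k\ge1$. Use on their affine span the coordinates given by $u=v_0+\sum u_i(v_i-v_0)$. By a \emph{test function} $E$ we mean either of the following:
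\begin{itemize}
\item on the set $\{f_1\ne0\}$, the function $D_1D_0H_1$ if $k=1$, or $D_1H_2$ if $k\ge2$;
\item on the whole space, the first component of $f_1$.
\end{itemize}
We claim that generic data have the following properties, for all these choices.
\begin{description}
\item[(T1)] The functions $D_0^jH_1$, $0\le j\le2n+1$, have no common zero.
\item[(T2)] There is no smooth $\R^k$-valued map $\bar u$, with an integral curve of $D_0+\sum\bar u_i(t)D_i$, along which $H_1,\dots,H_k,E$ all vanish to infinite order at some time.
\item[(T3)] Let $n=1$. If $k=1$, then $H_1,D_0H_1,D_0^2H_1,E$ have no common zero. If $k\ge2$, then $H_1,H_2,D_0H_1,D_0H_2$ have no common zero.
\end{description}

Fix a point $z_0$, at time $t_0$, and a smooth $\bar u$. Let $\bar z=(t,\bar x,\bar p)$ be the local integral curve through $z_0$. Let $\chi$ be any smooth function of $t$, and let $e$ be the value of $f_1$ at $z_0$. None of the following changes of the data alters $\bar z$.
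\begin{itemize}
\item Subtracting $\chi u_i$ from $f^0$ adds $\chi$ to $H_i$. It changes neither $E$ nor $H_j$ for $j\ne i$.
\item If $k\ge2$, subtracting $\chi\,(u_2-\bar u_2)\,e\cdot(x-\bar x)$ from $f^0$ adds $\chi\,e\cdot f_1$ to $D_1H_2$ along $\bar z$.
\item If $k=1$, adding $\frac12\chi\,(e\cdot(x-\bar x))^2$ to $f^0$ adds $\chi\,(e\cdot f_1)^2$ to $D_1D_0H_1$ along $\bar z$.
\item Adding $\chi\,(u_1-\bar u_1)$ to the first component of $f$ adds $\chi$ to the first component of $f_1$.
\end{itemize}
Let $M=2n+2$. Consider the derivatives at $t_0$, of orders less than $M$, of $H_1,\dots,H_k,E$ along $\bar z$. They depend smoothly on $z_0$, on the first $M$ Taylor coefficients of $\bar u$, and on a finite jet of the data. By the list above, they define a submersion with respect to that jet.

Their vanishing imposes $(k+1)M$ equations on $2n+1+kM<(k+1)M$ unknowns. Perturb the coefficients of $f$ and $f^0$ by $e^{-t^2-|x|^2}$ times polynomials of a fixed large degree. This realizes all the relevant jets at every point. By the parametric transversality theorem, the equations have no solution for almost every such perturbation. The data for which there is a solution form a countable union of closed sets, as one sees by restricting the unknowns to compact sets and, for the first kind of test function, to $|f_1|\ge1/j$. Hence (T2) is generic. The same argument with $\bar u=0$ proves (T1), with $2n+2$ equations in $2n+1$ unknowns, and (T3), with four equations in three unknowns.

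From now on the data satisfy Steps 1 and 2. For $v\in U$, write $H_v=H(\cdot,v)$, and let $D_v$ be the field $D_0$ corresponding to $v_0=v$. Let $u$ be an optimal control. The derivative of a Lipschitz function vanishes a.e.\ on its zero set. So, for $w\ne v$, all the functions $D_v^j(H_w-H_v)$ vanish a.e.\ on $\{u=v,\ H_w=H_v\}$. By (T1), this set is null. Hence the maximizer is unique, and $u$ is locally constant, on an open set of full measure.

{\it Step 3.} For an interval $I$, let $A(I)$ be the set of values taken by $u$ on subsets of $I$ of positive measure. Let $A\subset U$ have at least two elements. We say that $u$ \emph{alternates on $A$ at} $t_*\in[0,T]$ if every neighbourhood of $t_*$ contains an interval $I$ with four disjoint subintervals $I_1,\dots,I_4$ such that
\[
A(I)=A(I_1)=\dots=A(I_4)=A.
\]
We claim that, in this case, at the point $z(t_*)$,
\begin{align}
H_w-H_v&=D_v(H_w-H_v)=0&&\text{for all }v,w\in A,\label{goh}\\
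D_v^2(H_w-H_v)&=D_w^2(H_w-H_v)=0&&\text{if }A=\{v,w\}.\label{kelley}
\end{align}
The equality $H_w=H_v$ follows by continuity.

For the rest, adjoin the time and the running cost $x^0$ to the state. The system becomes autonomous, with fields $\mathbf f_v=(1,f,f^0)(\cdot,v)$ and terminal cost $\mathbf h=x^0+h(x)$. Let $P_t$ be its flow from time $t$ to time $T$ under the control $u$. Along the optimal trajectory, $-d(\mathbf h\circ P_t)$ is the extended adjoint state. Therefore, at the terminal point,
\begin{equation}\label{transport}
\begin{aligned}
\big((P_t)_*[\mathbf f_v,\mathbf f_w]\big)\mathbf h&=-D_v(H_w-H_v)(z(t)),\\
\big((P_t)_*[\mathbf f_v,[\mathbf f_v,\mathbf f_w]]\big)\mathbf h&=-D_v^2(H_w-H_v)(z(t)).
\end{aligned}
\end{equation}
Choose times $t_1<\dots<t_l$ near each of which $u$ is constant, and numbers $\theta_a$ with sum zero. Lengthen the arc containing $t_a$ by $s\theta_a$, shifting the rest of the control accordingly. For small $|s|$ this gives an ordinary control on $[0,T]$. Its terminal point is the image of the optimal one under $e^{s\theta_lV_l}\circ\dots\circ e^{s\theta_1V_1}$, where $V_a=(P_{t_a})_*\mathbf f_{u(t_a)}$. The second derivative of the cost at $s=0$ is nonnegative. With $V=\sum\theta_aV_a$, this reads
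\begin{equation}\label{second}
V^2\mathbf h+\sum_{a<a'}\theta_a\theta_{a'}[V_a,V_{a'}]\mathbf h\ge0.
\end{equation}

Take four times near $t_*$ with values $v,w,v,w$, and take $\theta=(1,\sigma,-1,-\sigma)$ with $\sigma=\pm1$. As these times tend to $t_*$, we have $V\to0$ in $C^1_{\rm loc}$. By \eqref{transport}, the left side of \eqref{second} tends to $-2\sigma D_v(H_w-H_v)(z(t_*))$. This proves \eqref{goh}.

Now let $A=\{v,w\}$ and $\psi=H_w-H_v$. In an interval $I$ as above, take $t_1<t_2$ with value $v$, between which $w$ is used for a total time $\tau>0$. Take $\theta=(1,-1)$. Since $\frac d{dt}(P_t)_*\mathbf f_v=(P_t)_*[\mathbf f_{u(t)},\mathbf f_v]$, we have
\[
V_2-V_1=\tau\big((P_{t_*})_*[\mathbf f_w,\mathbf f_v]+o(1)\big)\qquad\text{in }C^1_{\rm loc}
\]
as $I$ shrinks to $t_*$. So \eqref{second} becomes
\[
O(\tau^2)-\tau\big(D_v^2\psi(z(t_*))+o(1)\big)\ge0,
\]
and $D_v^2\psi(z(t_*))\le0$. On the other hand, the values $w,v,w$ also occur in this order in $I$. Hence $\psi(z(t))$ has a negative interior minimum in $I$. Near it $u=v$, so $D_v^2\psi\ge0$ there. In the limit we get $D_v^2\psi(z(t_*))=0$. Exchanging $v$ and $w$ proves \eqref{kelley}.

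Choose $v_0,\dots,v_k\in A$ affinely independent and spanning the affine hull of $A$. As the elements of $A$ are vertices, $k=1$ exactly when $A$ has two elements. In the coordinates of Step 2, \eqref{goh} and \eqref{kelley} give, at $z(t_*)$,
\begin{equation}\label{bad}
\begin{gathered}
H_i=D_0H_i=0\quad(1\le i\le k),\\
D_1H_2=0\ \text{ if }k\ge2,\qquad D_0^2H_1=D_1D_0H_1=0\ \text{ if }k=1.
\end{gathered}
\end{equation}
In the last case we used the identity $D_w\psi=D_v\psi$.

{\it Step 4.} Suppose that the set of switching times is uncountable. It is closed in $(0,T)$, so it contains a nonempty compact perfect set $\mathcal P$. Among the open intervals meeting $\mathcal P$, choose $I$ such that $A=A(I)$ has the least cardinality. Every open subinterval $I'$ that meets $\mathcal P$ has $A(I')=A$, and $A$ has at least two elements. Since $\mathcal P$ has no isolated points, $u$ alternates on $A$ at every point of $\mathcal P\cap I$. Thus \eqref{bad} holds on $\Sigma=z(\mathcal P\cap I)$.

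If $f_1$ does not vanish identically on $\Sigma$, replace $\Sigma$ by $\Sigma\cap\{f_1\ne0\}$. In either case, $H_1,\dots,H_k$ and one test function $E$ vanish on $\Sigma$, and $\Sigma$ has no isolated points. We shall contradict (T2).

Let $m\ge0$ be the largest integer for which there are an open set $O$ meeting $\Sigma$ and a smooth submersion $\Theta:O\to\R^m$ vanishing on $\Sigma\cap O$. By maximality, the following holds:
\begin{equation}\label{maximal}
\parbox{0.8\textwidth}{if a smooth function $G$ on an open set $O'\subset O$ vanishes on $\Sigma\cap O'$, then at each point of $\Sigma\cap O'$ its differential is a linear combination of $d\Theta_1,\dots,d\Theta_m$.}
\end{equation}
Each point $z(t)\in\Sigma\cap O$ is a limit of other points $z(t_j)\in\Sigma$. The means of $u$ between $t$ and $t_j$ have a limit point $w\in\R^k$, in the coordinates above. Passing to the limit in the difference quotients of $\Theta$ gives
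\[
D_0\Theta+\sum_{i=1}^kw_iD_i\Theta=0\qquad\text{at }z(t).
\]
Choose a point of $\Sigma\cap O$ at which the rank of $(D_1\Theta,\dots,D_k\Theta)$ is maximal on $\Sigma\cap O$, and select among these columns a basis of their span there. On a small neighbourhood $O'$ of this point, the selected columns remain independent. At the points of $\Sigma\cap O'$ they span all the columns, and hence also $D_0\Theta$. Projecting $D_0\Theta$ orthogonally onto their span, we obtain smooth functions $w_i$ on $O'$ such that
\[
X=D_0+\sum_{i=1}^kw_iD_i\qquad\text{satisfies}\qquad X\Theta=0\ \text{ on }\Sigma\cap O'.
\]
By \eqref{maximal}, if $G$ vanishes on $\Sigma\cap O'$, then so does $XG$. By induction, $X^jH_i$ and $X^jE$ vanish there for all $j$. The integral curve of $X$ through a point of $\Sigma\cap O'$, with $\bar u$ equal to $w$ along it, contradicts (T2). Hence $u$ has at most countably many switching times.

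{\it Step 5.} Let $n=1$, and suppose that the switching times accumulate at some $t_*\in[0,T]$, say from the right. For all small $\delta$, the set $A((t_*,t_*+\delta))$ is one and the same set $A$, with at least two elements. Each of these intervals has a compact subinterval on which all the values in $A$ are taken. So $u$ alternates on $A$ at $t_*$, and \eqref{bad} contradicts (T3). Thus there are finitely many switching times.

It remains to prove the equivalences. If (a) holds, the optimal control is the unique optimal relaxed control, and (b) follows from Remark~\ref{psrem}. On an interval without switching times, where $u=v$, property (T1) shows that the zeros of $H_w-H_v$ are isolated for $w\ne v$. Together with Step 4, this shows that the closed set of times with several maximizers is countable, which is (c). Conversely, (b) implies (a) by \cite[Theorem 2.1]{CDZ}. Finally, (c) implies (a), because a unique maximizer of an affine function over $\Pi$ is a vertex.
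\end{proof}

\begin{thebibliography}{99}

\bibitem{Agr} A.~A. Agrachev, \emph{Some open problems}, in: Geometric Control Theory and Sub-Riemannian Geometry, Springer, 2014, 1--13.

\bibitem{AB} A.~A. Agrachev and C. Biolo, \emph{Switching in time-optimal problem: the 3D case with 2D control}, J. Dyn. Control Syst. \textbf{23} (2017), 577--595.

\bibitem{AG} A.~A. Agrachev and R.~V. Gamkrelidze, \emph{Symplectic geometry for optimal control}, in: Nonlinear Controllability and Optimal Control, Dekker, 1990, 263--277.

\bibitem{AS} A.~A. Agrachev and Yu.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{BCS} F. Boarotto, Y. Chitour and M. Sigalotti, \emph{Fuller singularities for generic control-affine systems with an even number of controls}, SIAM J. Control Optim. \textbf{58} (2020), 1207--1228.

\bibitem{BS} F. Boarotto and M. Sigalotti, \emph{Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities}, Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire \textbf{36} (2019), 327--346.

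\bibitem{BP} U. Boscain and B. Piccoli, \emph{Optimal Syntheses for Control Systems on 2-D Manifolds}, Springer, 2004.

\bibitem{CJT} Y. Chitour, F. Jean and E. Tr\'elat, \emph{Singular trajectories of control-affine systems}, SIAM J. Control Optim. \textbf{47} (2008), 1078--1095.

\bibitem{CDZ} J.-M. Coron, L. Deng and X. Zhang, \emph{A Palais--Smale type condition for optimal control problems}, arXiv:2610.13070.

\bibitem{DW} A. Dom\'inguez Corella and G. Wachsmuth, \emph{Stability and genericity of bang-bang controls in affine problems}, arXiv:2307.05418.

\bibitem{Fuller} A.~T. Fuller, \emph{Study of an optimum non-linear control system}, J. Electronics Control \textbf{15} (1963), 63--71.

\bibitem{Goh} B.~S. Goh, \emph{Necessary conditions for singular extremals involving multiple control variables}, SIAM J. Control \textbf{4} (1966), 716--731.

\bibitem{Kupka} I.~A.~K. Kupka, \emph{The ubiquity of Fuller's phenomenon}, in: Nonlinear Controllability and Optimal Control, Dekker, 1990, 313--350.

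\bibitem{Mane} R. Ma\~n\'e, \emph{Generic properties and problems of minimizing measures of Lagrangian systems}, Nonlinearity \textbf{9} (1996), 273--310.

\bibitem{Sus} H.~J. Sussmann, \emph{A weak regularity theorem for real analytic optimal control problems}, Rev. Mat. Iberoamericana \textbf{2} (1986), 307--317.

\bibitem{ZB} M.~I. Zelikin and V.~F. Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, 1994.

\bibitem{ZLH} M.~I. Zelikin, L.~V. Lokutsievskii and R. Hildebrand, \emph{Typicality of chaotic fractal behavior of integral vortices in Hamiltonian systems with discontinuous right hand side}, J. Math. Sci. \textbf{221} (2017), 1--136.

\end{thebibliography}
\end{document}
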